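# Between Softmax and Tsallis: Which $f$-SoftArgmax Policy Gradients Need No Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-softargmax policies of Labbi et al. (2026) are analyzed together with a matching $f$-divergence regularizer. We remove the regularizer and ask for which generators $f$ plain policy gradient still learns. Under a concavity condition that covers the Kullback–Leibler, Jensen–Shannon and Tsallis generators, we give a complete answer. Global convergence holds *if and only if* action probabilities decay faster than every power of the logit gap. In particular, for every Tsallis parameter $\alpha<1$, policy gradient can converge to a suboptimal policy, even with exact gradients. We then determine which generators give constant-step REINFORCE subpolynomial expected regret on all MDPs of a given horizon. Softmax never qualifies, but generators between softmax and Tsallis do. A log-normal tail yields regret $\exp(O(\sqrt{\log T}))$ on *every* finite-horizon tabular MDP and for *every* constant step size, with no exploration assumption. For bandits with a unique optimal arm we find the exact leading term of the regret, which does not depend on the rewards.

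## 1 Introduction

Softmax REINFORCE converges almost surely to an optimal policy for any constant step size (Mei et al., 2024; Robertson et al., 2025). Its behavior in expectation is much worse. If the step size is large relative to the unknown reward gap, rare unlucky runs cause polynomial regret, already with two arms (Baudry et al., 2025).

Labbi et al. (2026) embed softmax in a family of parameterizations indexed by a divergence generator $f$. They pair each one with the corresponding regularizer and prove polynomial sample complexity for the Tsallis pair. Because both ingredients change at once, the effect of the parameterization itself remains unknown. Their Appendix G expects the deterministic theory of unregularized softmax to carry over, and leaves the stochastic case open. We therefore ask: **for which generators is the regularizer unnecessary?**

The answer depends on the quantity $uf''(u)$ as $u\to0$. Its inverse is the effective step size of an action whose probability is of order $u$. For softmax this step size is constant, so noise can bury a good action. For Tsallis it shrinks, but the tail is so heavy that bad actions keep pushing the leading action upward, and the best action may never catch up. Intermediate generators avoid both failures.

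*Table 1: Guarantees for stochastic policy gradient without preconditioning. Here $\omega$ is any function tending to infinity.*

| | Parameterization | Regularizer | Problem | Step size | Guarantee |
|---|---|---|---|---|---|
| Zhang et al. (2021) | softmax | log-barrier | MDP | decaying | regret $\tilde O(T^{5/6})$ |
| Robertson et al. (2025) | softmax | none | MDP | any | a.s. convergence |
| Baudry et al. (2025) | softmax | none | two arms | tuned to the gap | regret $O(\log T)$ |
| Lattimore (2026b) | softmax | none | bandit | tuned to gaps and $T$ | regret $O(\log^2T)$ |
| Labbi et al. (2026) | Tsallis | Tsallis | MDP | tuned to $\epsilon$ | $\tilde O(\epsilon^{-12})$ samples |
| **Corollary 4.5** | near softmax | none | bandit | any | regret $O(\omega(T)\log T)$ |
| **Corollary 4.6** | log-normal | none | MDP | any | regret $e^{O(\sqrt{\log T})}$ |

We make three contributions.

- We show that one number, the tail index of $f$, decides whether unregularized policy gradient converges globally. This holds for REINFORCE on episodic MDPs and for exact gradients on discounted MDPs.
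- For each horizon, we characterize the generators with subpolynomial expected regret on all instances, and we determine the order of that regret. For bandits we also find the constant.
- We construct a global Lyapunov function for REINFORCE at one state. It allows any step size, any number of actions, ties, and action values that change over time.

Section 2 fixes the setting, Section 3 studies a single state, and Section 4 states the main results. The appendix contains all proofs.

**Related work.** *(Softmax with constant steps.)* Mei et al. (2023, 2024) observed that the gradient noise shrinks along with the progress, and we use this fact throughout. The logarithmic and polylogarithmic bounds of Baudry et al. (2025) and Lattimore (2026b) require gap-dependent steps. Lattimore (2026a) shows, in a diffusion model, how bad arms amplify the lead of a nearly optimal arm. For softmax this effect is temporary; we show that for Tsallis it can be permanent. To our knowledge, no earlier result gives subpolynomial expected regret on all finite-horizon MDPs for an untuned, unregularized REINFORCE. Worst-case sample complexities for variance-reduced and natural gradient methods (Cesani et al., 2026; Barua and Khodadadian, 2026) concern other algorithms and are not comparable with our instance-dependent bounds.

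*(Other parameterizations and step sizes.)* The escort and Hadamard maps were analyzed with exact gradients by Mei et al. (2020) and Liu et al. (2025). The closest idea to ours is that of Denisov and Walton (2020). They obtain polylogarithmic bandit regret for a different algorithm by letting the learning rate depend on the action probabilities. Here that dependence comes from the parameterization.

*(Bandits and tree search.)* Our consistency criterion and change of measure are those of Lai and Robbins (1985). Fan and Glynn (2024) study how extra exploration lightens regret tails. Chains on which exploration rates compose across depth go back to the analysis of UCT by Coquelin and Munos (2007); see also Shah et al. (2019).

## 2 Background

**Reinforcement learning.** An *episodic MDP* of horizon $H$ has a finite layered state space $\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, a set $\mathcal A$ of $K\ge2$ actions, random rewards in $[0,1]$, and an arbitrary initial law $\rho$ on $\mathcal S_1$. A *bandit* has $H=1$ and one state. We write $V^\pi,Q^\pi$ for values and $V^\star,Q^\star$ for optimal values. The regret of policies $\pi_0,\pi_1,\dots$ is
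$$\mathrm{Reg}_T=\sum_{t<T}\big(V^\star(\rho)-V^{\pi_t}(\rho)\big).$$
We also consider finite *discounted MDPs* with rewards in $[0,1]$ and discount $\gamma\in(0,1)$.

**The $f$-softargmax.** A *generator* is a $C^3$ function $f$ on $(0,\infty)$ with $f''>0$, $f(1)=f'(1)=0$ and $f'(0^+)=-\infty$. Define
$$p(x)=(f')^{-1}(-x),\qquad \nu(x)=-p'(x),\qquad \ell(x)=\frac{p(x)}{\nu(x)}=p(x)f''(p(x)).$$
We use the uniform reference policy. The $f$-softargmax of $\theta\in\mathbb R^{\mathcal A}$ is then $\pi_\theta(a)=p(x_a)/K$, where $x_a=\mu-\theta_a$ and $\mu$ is the unique normalizing scalar. Put
$$W=\frac1K\sum_a\nu(x_a),\qquad w_a=\frac{\nu(x_a)}{KW}.$$
Implicit differentiation (Labbi et al., 2026, Appendix B) gives $\nabla_\theta\mu=w$ and
$$\mathsf J_\theta:=\frac{\partial\pi_\theta}{\partial\theta}=W\big(\operatorname{diag}(w)-ww^\top\big),\qquad \nabla\log\pi_\theta(a)=\frac{e_a-w}{\ell(x_a)}.\tag{1}$$
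In an MDP, each state has its own logits $\theta(s,\cdot)$.

## 3 Tails of the Parameterization & Dynamics at One State

The following assumption is in force throughout.

**Assumption $\mathbf C_f$.** *The function $\ell$ is concave on $[0,\infty)$.*

Being positive and concave, $\ell$ is nondecreasing. Conversely, every positive concave $C^1$ function $\ell$ on $[0,\infty)$ comes from a generator. Indeed, $p(x)=\exp(-\int_0^x1/\ell)$ determines $f$ on $(0,1]$, and any $C^3$ extension with $f''>0$ will do. Table 2 gives examples.

Our results involve a number $\xi_f$ and a function $g$:
$$\xi_f=\lim_{x\to\infty}\frac{\ell(x)}x,\qquad \Gamma(x)=\int_0^x\ell,\qquad\tau(x)=\int_0^x\frac1\nu,\qquad g=\Gamma\circ\tau^{-1}.$$
The *tail index* $\xi_f$ is the extreme value index of the tail $p$ (de Haan and Ferreira, 2006). It vanishes exactly when $p$ decays faster than every power. Informally, pushing a bad action $x$ below the leader takes $\tau(x)$ rounds, during which it is played $\Gamma(x)$ times. Thus $g(T)$ measures how often it is played in $T$ rounds. We write $g^{\circ H}$ for the $H$-fold composition.

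Fix $\eta,R,\Delta>0$ and a partition of $\mathcal A$ into nonempty sets $\mathcal A^+,\mathcal A^-$. A *step from $\theta$* consists of an action $A\sim\pi_\theta$, a random return $G\in[0,R]$, and the increment $u=\eta G\,\nabla\log\pi_\theta(A)$. Let $q_a=\mathbb E[G\mid A=a]$. The step is *separated* if $q_a\ge q_b+\Delta$ for all $a\in\mathcal A^+$ and $b\in\mathcal A^-$. We write $\delta F=F(\theta+u)-F(\theta)$ and define the *margin*
$$d=d(\theta)=\max_{a\in\mathcal A^+}\theta_a-\max_{b\in\mathcal A^-}\theta_b .$$

**Theorem 3.1 (Lyapunov function).** *Let $\xi_f=0$. There are a measurable $\Psi:\mathbb R^{\mathcal A}\to\mathbb R$ and constants $c,C>0$ such that, for all $\theta$:*

1. *$\Gamma(d)\le\Psi\le C(1+\Gamma(d))$ if $d\ge0$, and $\Psi\le C-\Gamma(|d|)$ if $d<0$;*
2. *every step satisfies $|\delta\Psi|\le C$ and $\mathbb E|\delta\Psi|\le Cp(|d|)$;*
3. *every separated step satisfies $\mathbb E\,\delta\Psi\ge cp(|d|)$.*

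***Sketch of the proof.*** The margin itself can drift the wrong way, because the leading actions exchange logit mass quickly. Their total excess over the trailing group is unaffected by these exchanges. Only actions near the level of that group can disturb it. We therefore measure the excess from a lower level, at a depth larger by a constant factor. When $\xi_f=0$, actions at that depth move negligibly slowly. Appendix C gives the full proof. ∎

When $\xi_f>0$, a constant factor in depth changes the speed by only a constant factor. This creates a trap.

**Lemma 3.2 (Trap).** *Let $\xi_f>0$, $K=3$ and $\Lambda(\theta)=\theta_2-2\theta_1$. There are $\Delta\in(0,1/4]$ and $z,C_1>0$, depending only on $f$, with the following property. On*
$$\mathcal T=\{\theta:\ \theta_1+\theta_2+\theta_3=0,\ \theta_3\le0,\ \Lambda(\theta)\ge z\},$$
*we have $w_1\le C_1w_3$, and $\Lambda(\mathsf J_\theta q)\ge Ww_3/2$ for every $q=(q_1,1-\Delta,0)$ with $q_1\in[0,1]$.*

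## 4 Convergence Analysis of Unregularized $f$-PG

> **Algorithm 1** (REINFORCE; Williams, 1992). Start from $\theta_0=0$. In episode $t$, run $\pi_t=\pi_{\theta_t}$ and observe $(S_h,A_h,R_h)_{h\le H}$. For each $h$, add $\eta\,(R_h+\dots+R_H)\,\nabla\log\pi_t(A_h|S_h)$ to the logits of $S_h$.

On discounted MDPs, *exact ascent* is the iteration $\theta_{t+1}=\theta_t+\eta\nabla V^{\pi_{\theta_t}}(\rho)$ from $\theta_0=0$.

**Global convergence.** The tail index separates success from failure for both methods.

**Theorem 4.1.**

*(a) Let $\xi_f=0$. For every $\eta>0$ and every episodic MDP, Algorithm 1 satisfies $V^{\pi_t}(\rho)\to V^\star(\rho)$ and $\mathrm{Reg}_T=O(g(T))$ almost surely. There is also $L=L(f,K)$ such that exact ascent with $\eta\le(1-\gamma)^2/L$ satisfies $V^{\pi_t}\to V^\star$ on every discounted MDP whose initial law has full support.*

*(b) Let $\xi_f>0$. There is a three-armed bandit with deterministic rewards on which, for every $\eta>0$, Algorithm 1 converges to a suboptimal arm with positive probability. For all $\eta$ and $\gamma$, there is a three-action discounted MDP with full-support initial law on which exact ascent has $\limsup_tV^{\pi_t}(\rho)<V^\star(\rho)$.*

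So the regularizer in the Tsallis method of Labbi et al. (2026) cannot be dropped, even with exact gradients.

**Expected regret.** The almost sure bound ignores rare runs, whose contribution we now quantify.

**Theorem 4.2.** *Let $\xi_f=0$, $\eta>0$ and $H\ge1$.*

*(a) For every episodic MDP of horizon $H$, there are $c,C>0$ such that, for all $T\geq 1$,*
$$\mathbb E\,\mathrm{Reg}_T\le Cg(T)+C\sum_{n=0}^{T-1}e^{-c\,g^{\circ H}(n)}.$$
*If a state in the support of $\rho$ has a suboptimal action, then $\mathbb E\,\mathrm{Reg}_T\ge cg(T)$ for large $T$.*

*(b) For every $\varepsilon>0$, there are a two-action MDP of horizon $H$ and $c>0$ such that $\mathbb E\,\mathrm{Reg}_T\ge cT\,e^{-\varepsilon g^{\circ H}(T)}$ for large $T$.*

Call $f$ *$H$-consistent* at step size $\eta$ if $\mathbb E\,\mathrm{Reg}_T=o(T^a)$ for all $a>0$ on every episodic MDP of horizon $H$.

**Corollary 4.3 (Classification).** *For every $\eta>0$, the generator $f$ is $H$-consistent if and only if*
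$$\xi_f=0\qquad\text{and}\qquad g^{\circ H}(T)/\log T\to\infty .$$
*In that case $\mathbb E\,\mathrm{Reg}_T=O(g(T))$, and this order is exact whenever a state in the support of $\rho$ has a suboptimal action. Otherwise, for every $a<1$, some MDP of horizon $H$ has $\mathbb E\,\mathrm{Reg}_T\ge T^a$ for infinitely many $T$.*

For bandits, the leading term can be computed exactly.

**Theorem 4.4.** *Let $\xi_f=0$ and $\eta>0$. On every $K$-armed bandit with a unique optimal arm,*
$$\mathrm{Reg}_T\sim\frac{K-1}{K\eta}\,g(T)\qquad\text{almost surely.}$$
*If $f$ is $1$-consistent, the same equivalence holds for $\mathbb E\,\mathrm{Reg}_T$.*

**Regret for specific choices of $f$.**

*Table 2: Examples. The first three rows are the generators tabulated by Labbi et al. (2026).*

| Generator | $\ell(x)$ | Converges | $g(T)$ | $H$-consistent for |
|---|---|---|---|---|
| KL (softmax) | $1$ | yes | $\log(1+T)$ | no $H$ |
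| Jensen–Shannon | $1-e^{-x}/2$ | yes | $\sim\log T$ | no $H$ |
| Tsallis, $\alpha<1$ | $1+(1-\alpha)x$ | no | polynomial | no $H$ |
| Near softmax | $\log(e+x)$ | yes | $\sim\log T\,(\log\log T)^2$ | $H=1$ only |
| Log-normal | $\frac{1+x}{2+\log(1+x)}$ | yes | $e^{(1+o(1))\sqrt{8\log T}}$ | all $H$ |

**Corollary 4.5 (Bandits).** *A generator is $1$-consistent if and only if $\ell(x)\to\infty$ and $\ell(x)/x\to0$. For every $\omega(T)\to\infty$, some generator gives $\mathbb E\,\mathrm{Reg}_T=O(\omega(T)\log T)$ on all bandits and for all $\eta>0$. No generator gives $O(\log T)$ on all bandits.*

**Corollary 4.6 (Log-normal softargmax).** *Let $f'(u)=1-\exp\big(\sqrt{4+2\log(1/u)}-2\big)$ on $(0,1]$. For every $\eta>0$ and every episodic MDP,*
$$\mathbb E\,\mathrm{Reg}_T\le\exp\big((1+o(1))\sqrt{8\log T}\big).$$

**Corollary 4.7 (Dependence on the horizon).** *For every $H$, some generator is $H$-consistent but not $(H+1)$-consistent. No generator gives polylogarithmic expected regret on all MDPs of horizon $2$.*

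## 5 Conclusion

Without regularization, Tsallis tails are too heavy for convergence, and softmax tails are too light for consistency. The generators that work lie strictly between the two, and their range narrows as the horizon grows.

Our bounds are instance-dependent, and their constants may grow very quickly with $H$, $K$ and the inverse gaps. They therefore do not replace the worst-case guarantees obtained with regularization. Our stochastic results are for episodic MDPs; their extension to stationary policies in discounted MDPs is not treated here.

# Appendix

## A Notations

The *depth* of an action is $y_a=\max_b\theta_b-\theta_a$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $f,K,\eta,R,\Delta$ and the MDP, but not on $\theta$ or on time. The symbol $\asymp$ means equality up to such constants. In almost sure statements, $O(1)$ is bounded by a finite random variable that does not depend on time.

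## B Properties of the Parameterization

**Lemma B.1.** *Let $x>0$ and $\lambda\ge1$.*

*(a) $\ell(\lambda x)\le\lambda\ell(x)$, $\ \lambda\Gamma(x)\le\Gamma(\lambda x)\le\lambda^2\Gamma(x)$, and $\Gamma(x)\ge x\ell(x)/2$.*

*(b) $\tau(x)p(x)\le\Gamma(x)\le2\tau(x)p(x/2)$. The function $g$ is increasing, concave and unbounded, with $g(0)=0$ and $g(T)\le T$.*

*(c) If $\xi_f>0$, then $\nu(x)\le\lambda^{1+1/\xi_f}\nu(\lambda x)$.*

*(d) If $\xi_f=0$ and $\lambda>1$, then, at infinity,*
$$\frac{\nu(\lambda x)}{\nu(x)}\to0,\qquad g(\lambda T)\sim g(T),\qquad g(T)=T^{o(1)},\qquad\log\tau(x)\sim\log\frac1{p(x)} .$$

*Proof.* The function $\ell$ is nondecreasing and $\ell(x)/x$ is nonincreasing, which gives (a). Both $p$ and $\nu=p/\ell$ decrease to $0$.

For (b), use $\Gamma(x)=\int_0^xp/\nu\le2\int_{x/2}^xp/\nu$ and $g'(\tau(x))=p(x)$.

Next,
$$\frac{\nu(x)}{\nu(\lambda x)}=\frac{\ell(\lambda x)}{\ell(x)}\exp\int_x^{\lambda x}\frac1\ell .$$
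Since $\ell(y)\ge\xi_fy$, this gives (c). When $\ell(y)=o(y)$, it gives the first claim of (d). Moreover,
$$\tau(x)p(x)=\int_0^x\ell(y)\frac{p(x)}{p(y)}\,dy\le\ell(x)\int_0^xe^{-(x-y)/\ell(x)}dy\le\ell(x)^2 .$$
At $T=\tau(x)$ we get $Tg'(T)/g(T)\le2\ell(x)/x\to0$, which proves the second and third claims. Finally, $(1/p)'=1/(\ell p)$ gives
$$\ell(0)^2\big(1/p(x)-1\big)\le\tau(x)\le\Gamma(x)/p(x).$$
Here $\Gamma(x)=O(x^2)$ and $\log(1/p(x))/\log x\to\infty$, so the last claim follows. ∎

**Lemma B.2.** *With constants depending only on $f$ and $K$,*
$$\pi_\theta(a)\asymp p(y_a),\qquad w_a\asymp\nu(y_a),\qquad\ell(x_a)\asymp\ell(y_a),\qquad W\asymp1,$$
*and $\theta\mapsto\mathsf J_\theta$ is Lipschitz.*

*Every step satisfies $\sum_au_a=0$, $\ \mathbb Eu=\eta\mathsf J_\theta q$ and $\|u\|_\infty\le U$ for a constant $U$. For $y\ge0$, put $|u|_y=\sum_{a:\,y_a\ge y}|u_a|$ and $I_y=\mathbf 1\{y_A\ge y\}+p(y)$. Then*
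$$|u|_y\le \frac{CI_y}{\ell(y)},\qquad\mathbb EI_y\le Cp(y),\qquad \mathbb E|u|_y+\mathbb E|u|_y^2\le C\nu(y).\tag{2}$$
*Here $U$ and $C$ depend only on $f,K,\eta,R$.*

*Proof.* An action of depth $0$ has probability in $[1/K,1]$. Hence $x_a-y_a\in[-f'(K),0]$ for all $a$. On $[0,\infty)$ we have $\ell\ge\ell(0)$ and $0\le\ell'\le\ell'(0)$. So $\log p$, $\log\ell$ and $\log\nu$ are Lipschitz on $[-f'(K),\infty)$, and the four comparisons follow.

The function $\nu$ is Lipschitz on that interval, $\nabla_\theta x_a=w-e_a$ is bounded, and $W\asymp1$. Therefore $\mathsf J_\theta$ is Lipschitz.

By (1), $|u_a|\le C(\mathbf 1\{A=a\}+p(y_a))/\ell(y_a)$. The remaining claims follow from this bound, from (1), and from the monotonicity of $p$ and $\ell$. ∎

## C Construction of the Lyapunov Function

Assume $\xi_f=0$. When $d\ne0$, let $P\in\{\mathcal A^+,\mathcal A^-\}$ be the group containing the largest logit, and let $y=|d|$.

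**Lemma C.1.** *There are a function $E$ on $\{d\neq0\}$ with $y\le E\le C(1+y)$ and a constant $y_0$ such that the following holds for $y\ge y_0$. Every step satisfies $|\delta E|\le CI_y/\ell(y)$. Every separated step satisfies*
$$\operatorname{sgn}(d)\,\mathbb E\,\delta E\ge c\nu(y),\qquad \operatorname{sgn}(d)\big(E(\theta+\lambda\mathbb Eu)-E(\theta)\big)\ge0\quad\text{for all }\lambda\in[0,1].$$

*Proof.* Fix a convex $C^2$ function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Then $t_+\le\chi(t)\le t_++1$ and $0\le\chi'\le1$. For parameters $\epsilon\in(0,1/K]$ and $M\ge2U$, set $\chi_M(t)=M\chi(t/M)$ and
$$m=M\log\Big(\frac1K\sum_{a\notin P}e^{\theta_a/M}\Big)-2M,$$
$$E_0=\sum_{b\in P}\chi_M(\theta_b-m),\qquad E=\sum_{b\in P}\chi_M(\theta_b-m+\epsilon E_0).$$
We have $2M\le\max_{a\notin P}\theta_a-m\le M(2+\log K)$. Hence
$$y\le E_0\le E\le2E_0\le2K\big(y+M(3+\log K)\big).$$
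We take $y\ge4U$, so one step does not change $P$. Until the parameters are chosen, constants are independent of $\epsilon$ and $M$.

*Step 1: the gradient.* For $b\in P$, let $\beta_b=\chi_M'(\theta_b-m)$ and $\tilde\beta_b=\chi'_M(\theta_b-m+\epsilon E_0)$. Put $k=\sum_{b\in P}\tilde\beta_b$. Then $\partial_bE=\tilde\beta_b+\epsilon k\beta_b$ for $b\in P$, and $\partial_aE\in[-2K,0]$ for $a\notin P$. The numbers $z_a=1+\epsilon k-\partial_aE$ lie in $[0,4K]$ and satisfy:

- $z_a\ge1$ if $a\notin P$;
- $z_b=0$ if $y_b<y$, because then $b\in P$ and $\beta_b=\tilde\beta_b=1$;
- $z_b\le\epsilon K$ if $b\in P$ and $y_b\le(1+\epsilon)y$, because $E_0\ge y$ gives $\tilde\beta_b=1$.

*Step 2: the expansion.* Call $b$ *fast* if $y_b<y$. For fast $b$ and $\|\theta'-\theta\|_\infty\le U$, we have $\theta'_b-m(\theta')\ge2M-2U\ge M$. On this ball, $E$ therefore depends on the fast coordinates only through their sum.

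Let $u$ be any vector with zero sum and $\|u\|_\infty\le U$. Replace its fast coordinates by their average to obtain $\tilde u$. Then $E(\theta+u)=E(\theta+\tilde u)$ and $\|\tilde u\|_1\le2|u|_y$. Also $\langle\nabla E,\tilde u\rangle=-\langle z,u\rangle$. The Hessian of $E$ is bounded when $M=1$, so by scaling it is $O(1/M)$. Thus
$$\big|E(\theta+u)-E(\theta)+\langle z,u\rangle\big|\le C|u|_y^2/M,\qquad|\langle z,u\rangle|\le4K|u|_y.\tag{3}$$
With (2), this proves the bound on $|\delta E|$.

*Step 3: the drift.* Let $\bar q=\langle w,q\rangle$, so that $\mathbb Eu_a=\eta Ww_a(q_a-\bar q)$. We have $\sum_{a\notin P}w_a\asymp\nu(y)$, which tends to $0$. For large $y$, separation therefore gives $\operatorname{sgn}(d)(\bar q-q_a)\ge\Delta/2$ for all $a\notin P$. By Step 1,
$$-\operatorname{sgn}(d)\langle z,\mathbb Eu\rangle\ge\eta W\Big(\frac\Delta2\sum_{a\notin P}w_a-R\sum_{b\in P}z_bw_b\Big)\ge(c-C\epsilon)\nu(y)-C\nu\big((1+\epsilon)y\big).$$
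Fix $\epsilon$ small. By Lemma B.1(d), the right side is at least $c\nu(y)/2$ for large $y$.

By (2), the remainder in (3) has mean at most $C\nu(y)/M$. For the vector $\lambda\mathbb Eu$, the remainder is at most $C\lambda^2\nu(y)/M$. Choosing $M$ large proves both inequalities. ∎

**Proof of Theorem 3.1.** *Step 1: large margins.* Let $\Phi=\operatorname{sgn}(d)\Gamma(E)$, with $\Phi=0$ when $d=0$. By Lemma B.1(a), $\Gamma(y)\le|\Phi|\le C(1+\Gamma(y))$.

For large $y$, both $E$ and $E+\delta E$ are at least $y/2$, and $0\le\Gamma''\le2\ell(y)/y$ on $[y/2,\infty)$. Hence
$$\big|\delta\Phi-\operatorname{sgn}(d)\,\ell(E)\,\delta E\big|\le CI_y/y,\qquad\ell(E)\asymp\ell(y).$$
After enlarging $y_0$, Lemma C.1 gives, for $y\ge y_0$,
$$|\delta\Phi|\le CI_y\ \text{ for every step},\qquad\mathbb E\,\delta\Phi\ge cp(y)\ \text{ for separated steps}.\tag{4}$$
The first bound also holds for $y<y_0$. There $\Phi$ is bounded before and after the step, and $I_y\ge p(y_0)$.

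*Step 2: two corrections.* All drifts below refer to separated steps. Let $B=\sup_{|d|\le y_0}|\Phi|$ and $\Phi_B=\max(\Phi,B)$. Choose $y_1\ge y_0$ with $\Gamma(y_1)>B$.

If $\Phi\le B$, then $\delta\Phi_B\ge0$. If $\Phi>B$, then $d>y_0$ and $\delta\Phi_B\ge\delta\Phi$. So $\mathbb E\,\delta\Phi_B\ge0$ everywhere, and $\mathbb E\,\delta\Phi_B\ge cp(d)$ for $d\ge y_1$.

Now let $d\in[-y_0,y_1]$, and let $a$ have the largest logit in $\mathcal A^+$. Then $\pi_\theta(a)\ge c$. Since $q_a\ge\Delta$, we have $\mathbb P(G\ge\Delta/2\mid A=a)\ge\Delta/(2R)$. On the event $\{A=a,\ G\ge\Delta/2\}$, all other logits decrease and $u_a\ge c(1-w_a)\ge c\nu(y_1)$. So, for some $c_1\in(0,1]$, the margin increases by at least $c_1$ with probability at least $c_1$.

Choose $\lambda$ with $c_1e^{\lambda c_1}\ge2$. Put $F=e^{\lambda\bar d}$, where $\bar d$ is $d$ clipped to $[-y_0,y_1+1]$. The function $F$ is bounded and satisfies:

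- $\mathbb E\,\delta F\ge e^{-\lambda y_0}$ for $d\in[-y_0,y_1]$;
- $\delta F\ge0$ for $d<-y_0$;
- $\delta F=0$ for $|d|>y_2:=y_1+1+2U$.

*Step 3: gluing.* Set $\Psi=\Phi+M_1F+M_2\Phi_B$. First choose $M_1$ so that the drift is at least $1$ for $d\in[-y_0,y_1]$. Then choose $M_2$ so that it is at least $1$ for $d\in[y_1,y_2]$. Elsewhere the two corrections have nonnegative drift and (4) applies. This proves item 3.

Each of the three terms has increments at most $CI_y$ in absolute value, which gives item 2. Item 1 follows from the bounds on $\Phi$. ∎

## D Convergence and Regret when $\xi_f=0$

### D.1 Settling a state

Let $\mathcal A^+(s)$ be the set of optimal actions at $s$, and $\mathcal A^-(s)$ its complement. We may assume that some action is suboptimal. Let $2\Delta$ be the smallest positive value of $V^\star(s)-Q^\star(s,a)$, and fix $0<\epsilon<\min(1/K,\Delta/H^2)$.

Call $s$ *unsettled* in episode $t$ if $\pi_t(\mathcal A^-(s)|s)>\epsilon$. Let $N_s$ be the total number of visits to $s$ made while it is unsettled. Let $Z_s$ be the sum of $N_{s'}$ over all states $s'$ in later layers.

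Fix $s\in\mathcal S_h$ with $\mathcal A^-(s)\neq\emptyset$, and take $\Psi$ from Theorem 3.1 with $R=H$. Write $d_t$ and $\Psi_t$ for the values of $d$ and $\Psi$ at $\theta_t(s,\cdot)$. Let $X_t$ indicate a visit to $s$ in episode $t$, and put $\zeta_t=X_tp(|d_t|)$.

Let $\tilde\pi_t$ agree with $\pi_t$ at settled states and be optimal at the others. The performance difference identity gives $0\le Q^\star-Q^{\tilde\pi_t}\le H^2\epsilon\le\Delta$.

At a visit to $s$, define a virtual return $\tilde G$ as follows. Copy the real trajectory until it reaches a later unsettled state, and from there follow $\tilde\pi_t$ with fresh randomness. Given the action $a$ at $s$, the mean of $\tilde G$ is $Q^{\tilde\pi_t}(s,a)$. The step computed with $\tilde G$ is therefore separated.

Let $D_t$ be the change in $\Psi$ that this virtual step would produce, with $D_t=0$ if $X_t=0$. Let $\mathcal H_t$ contain the earlier episodes, their virtual returns, and episode $t$ up to its state in layer $h$. Theorem 3.1 gives
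$$|D_t|\le C,\qquad\mathbb E[D_t|\mathcal H_t]\ge c\zeta_t,\qquad\mathbb E[D_t^2|\mathcal H_t]\le C\zeta_t .$$
Also $D_t=\Psi_{t+1}-\Psi_t$ in all but at most $Z_s$ episodes. By Lemma G.1, for each stopping time $\sigma$ there is $Y_\sigma\geq 0$ with $\mathbb P(Y_\sigma>r)\le e^{-cr}$ such that
$$\Psi_T\ge\Psi_\sigma+c\sum_{\sigma\le t<T}\zeta_t-Y_\sigma-C_2\min(Z_s,T)\qquad\text{for all }T\ge\sigma.\tag{5}$$

**Lemma D.1.** *For $s\in\mathcal S_h$ and real $n\ge0$, we have $\mathbb P(N_s>n)\le C\exp\big(-c\,g^{\circ(H-h+1)}(n)\big)$.*

*Proof.* If $\mathcal A^-(s)=\emptyset$, then $N_s=0$. Otherwise it suffices to treat large $n$. Put $x=\tau^{-1}(n)$ and $z=\lambda x$, for a constant $\lambda\le1/2$ chosen below. Let $\sigma=\inf\{t:d_t\ge z\}$. We claim that $N_s\le n$ on the event
$$\max(Y_0,\ Y_\sigma,\ C_2Z_s)\le\Gamma(z)/4 .$$

*Before $\sigma$.* Since $\Psi_0\ge0$, inequality (5) from time $0$ gives $\Psi_T\ge c\sum_{t<T}\zeta_t-\Gamma(z)/2$. By item 1 of Theorem 3.1, this excludes $d_T\le-z$. So $|d_t|<z$ for $t<\sigma$.

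For finite $T\le\sigma$ we have $d_T\le z+2U$, and hence $\Psi_T\le C\Gamma(z)$. By Lemma B.1(a,b), the number of visits before $\sigma$ is at most
$$\frac{C\Gamma(z)}{p(z)}\le\frac{C\lambda\Gamma(x)}{p(x/2)}\le2C\lambda n .$$
Here $C$ does not depend on $\lambda$, so we can fix $\lambda$ to make this at most $n$.

*After $\sigma$.* Inequality (5) gives $\Psi_T\ge\Gamma(z)/2$ for all $T\ge\sigma$. For large $n$, item 1 then forces $d_T$ to be so large that $\pi_T(\mathcal A^-(s)|s)\le Cp(d_T)\le\epsilon$. This proves the claim.

Since $\Gamma(z)\ge\lambda^2g(n)$, we obtain
$$\mathbb P(N_s>n)\le2e^{-cg(n)}+\sum_{s'\text{ in later layers}}\mathbb P\big(N_{s'}>cg(n)\big).$$
We conclude by backward induction on $h$. This uses $g(T)\le T$ and, by concavity, $g^{\circ j}(cT)\ge c\,g^{\circ j}(T)$ for $c\le1$. ∎

### D.2 Proof of Theorem 4.2(a), and of Theorem 4.1(a) for REINFORCE

**Upper bound.** Let $x=\tau^{-1}(T)$, and let $T'$ be the last $t\le T$ with $d_t\le x$. Inequality (5) with $\sigma=0$ holds at all times, and in particular at $T'$. The terms $\zeta_t$ with $T'\le t<T$ sum to at most $1+Tp(x)\le1+g(T)$. Hence
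$$\sum_{t<T}\zeta_t\le C\big(1+g(T)+Y_0+\min(Z_s,T)\big).\tag{6}$$

We now mark the state by a superscript, and set $r_t=\sum_sX^s_t\,\pi_t(\mathcal A^-(s)|s)$. Sums run over the states with $\mathcal A^-(s)\ne\emptyset$. Let $\mathcal F_t$ be the history before episode $t$. The performance difference identity gives
$$V^\star(\rho)-V^{\pi_t}(\rho)\le H\,\mathbb E[r_t|\mathcal F_t].$$
At a settled state we have $d_t>0$, because $\epsilon<1/K$. There $\pi_t(\mathcal A^-(s)|s)\le Cp(d_t)$. So (6) yields
$$\sum_{t<T}r_t\le C\Big(1+g(T)+\sum_s\big(Y_0^s+\min(N_s,T)\big)\Big).\tag{7}$$
Taking expectations and applying Lemma D.1 proves the upper bound.

**Almost sure statements.** Every $N_s$ is almost surely finite. By (7) and (9), $\mathrm{Reg}_T=O(g(T))$ almost surely.

By (9) again, the conditional probabilities of visiting an unsettled state are summable over $t$. Hence $\limsup_t\mathbb E[r_t|\mathcal F_t]\le H\epsilon$. Letting $\epsilon\to0$ along a sequence gives $V^{\pi_t}(\rho)\to V^\star(\rho)$.

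**Lower bound.** Let $\rho(s)>0$ and $\mathcal A^-(s)\ne\emptyset$, and put $\Sigma=\mathbb E\sum_{t<T}p(|d_t|)$. The regret of episode $t$ is at least $cp(|d_t|)$, so $\mathbb E\,\mathrm{Reg}_T\ge c\Sigma$. Items 1 and 2 of Theorem 3.1 give $\mathbb E\max_{t\le T}\Gamma(|d_t|)\le C(1+\Sigma)$.

Let $x=\tau^{-1}(T)$. If $|d_t|\ge x/2$ for some $t\le T$, then this maximum is at least $g(T)/4$. Otherwise $\sum_{t<T}p(|d_t|)\ge Tp(x/2)\ge g(T)/2$. Taking expectations gives $g(T)\le C(1+\Sigma)$. ∎

### D.3 Proof of Theorem 4.1(a) for exact ascent

We begin with monotone improvement, as Agarwal et al. (2021) do for softmax. Write $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. By the policy gradient theorem, the increment at $s$ is
$$\eta\,o_t(s)\,\mathsf J_{\theta_t(s,\cdot)}Q_t(s,\cdot),$$
where the discounted occupancy $o_t(s)$ lies in $[\rho(s),(1-\gamma)^{-1}]$.

By Lemma B.2, there is $L=L(f,K)$ such that $\theta\mapsto\langle\pi_\theta,q\rangle$ is $L\|q\|_\infty$-smooth. For $\eta\le(1-\gamma)^2/L$, the ascent lemma and policy improvement give
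$$V_{t+1}(s)-V_t(s)\ge\big\langle\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s),Q_t(s,\cdot)\big\rangle\ge\tfrac12\eta\rho(s)\big\|\mathsf J_{\theta_t(s,\cdot)}Q_t(s,\cdot)\big\|_2^2 .$$
So $V_t\to V_\infty$, $Q_t\to Q_\infty$, and the last norm tends to $0$.

Fix $s$ and let $\mathcal A^+=\arg\max_aQ_\infty(s,a)$. Suppose $\mathcal A^+\neq\mathcal A$. For large $t$, the vector $Q_t(s,\cdot)$ is separated by a fixed $\Delta>0$. Then
$$\big\langle\mathbf 1_{\mathcal A^+},\mathsf J_{\theta_t(s,\cdot)}Q_t(s,\cdot)\big\rangle\ge W\Delta\sum_{a\in\mathcal A^+}\sum_{b\in\mathcal A^-}w_aw_b\ge c\nu(|d_t|),$$
so $|d_t|\to\infty$. The increments are bounded, so the sign of $d_t$ is eventually constant.

Apply Lemma C.1 with step size $\eta/(1-\gamma)$, range $R=1/(1-\gamma)$ and $\lambda=(1-\gamma)o_t(s)$. If the sign were negative, $E$ would eventually be nonincreasing, contradicting $E\ge|d_t|\to\infty$. Thus $\pi_t(\mathcal A^+|s)\to1$.

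It follows that $V_\infty(s)=\max_aQ_\infty(s,a)$ for every $s$, and so $V_\infty=V^\star$. ∎

### D.4 Proof of Theorem 4.4

Let arm $1$ be optimal, and let $\Delta_a$ be the gap of arm $a\ne1$. By Theorem 4.1(a), almost surely $y_a\to\infty$ for $a\neq1$, and $w_1\to1$. Define
$$\zeta_{a,t}=\frac{\eta\Delta_a}{K}\nu(x_a(t)),\qquad\Sigma_a(T)=\sum_{t<T}\zeta_{a,t},\qquad\Sigma=\sum_{a\neq1}\Sigma_a .$$

The increment of $-\theta_a$ has conditional mean $(1+o(1))\zeta_{a,t}$ and conditional variance $O(\zeta_{a,t})$. Apply Lemma G.1 to the centered increments and to their negatives. This gives $|\theta_a+\Sigma_a|\le\epsilon\Sigma_a+O(1)$ for every $\epsilon>0$. Eventually $y_a=-\theta_a-\sum_{b\ne1}\theta_b$. Hence $\Sigma\to\infty$ and
$$x_a=\Sigma_a+\Sigma+o(\Sigma).$$

At large times with $\Sigma_a-\Sigma_b\ge\epsilon\Sigma$, we have $x_a\ge(1+\epsilon/3)x_b$. Lemma B.1(d) then gives $\zeta_{a,t}<\zeta_{b,t}$. Therefore $\Sigma_a-\Sigma_b\le\epsilon\Sigma+O(1)$. It follows that $x_a(t)\sim \bar x_t:=\frac K{K-1}\Sigma(t)$ for all $a\ne1$.

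By Lemma B.1(a), the regret of round $t$ is
$$\sum_{a\ne1}\Delta_a\pi_t(a)=\frac1\eta\sum_{a\neq1}\ell(x_a(t))\,\zeta_{a,t}\sim\frac{K-1}{K\eta}\,\ell(\bar x_t)(\bar x_{t+1}-\bar x_t).$$
Summing gives $\mathrm{Reg}_T\sim\frac{K-1}{K\eta}\Gamma(\bar x_T)$.

By Lemma B.1(d), the increments of $\tau((1+\epsilon)\bar x_t)$ tend to infinity, and those of $\tau((1-\epsilon)\bar x_t)$ tend to zero. So $\bar x_T\sim\tau^{-1}(T)$ and $\Gamma(\bar x_T)\sim g(T)$.

If $f$ is $1$-consistent, Corollary 4.3 and Lemma D.1 give $\mathbb EN_s<\infty$. In a bandit $\mathrm{Reg}_T\le\sum_{t<T}r_t$. Thus (7) and dominated convergence give the statement in expectation. ∎

## E Lower Bounds

### E.1 Polynomial tails

**Proof of Lemma 3.2.** On $\mathcal T$, action $2$ has the largest logit, and
$$y_1=\frac{2\Lambda-\theta_3}3,\qquad y_3=\frac{\Lambda-5\theta_3}3 .$$
So $\min(y_1,y_3)\ge\Lambda/3$ and $y_3\le5y_1$. Lemmas B.1(c) and B.2 give $w_1\le C_1w_3$, with $C_1$ independent of $z$.

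Let $\Delta=1/(4+12C_1)$. Choose $z$ so large that $w_2-2w_1\ge3/4$ on $\mathcal T$. By (1),
$$\frac{\Lambda(\mathsf J_\theta q)}W=3w_1w_2(q_2-q_1)+w_2w_3q_2-2w_1w_3q_1\ge w_3\big(w_2-2w_1-(1+3C_1)\Delta\big)\ge\frac{w_3}2 .\qquad∎$$

We will use the following consequence.

$(\ast)$ *If, from some time $t_0$ on, $\theta_T\in\mathcal T$ and $\Lambda(\theta_T)\ge c\sum_{t_0\le t<T}w_3(t)$, then $\pi_T(2)\to1$.*

Indeed, if the sum diverges, then $\Lambda\to\infty$. If it converges, then $y_3\to\infty$ and $y_1\ge y_3/5\to\infty$. In both cases both depths diverge.

**Proof of Theorem 4.1(b) for REINFORCE.** Take the rewards $(1,1-\Delta,0)$. The logits sum to zero, and the logit of arm $3$ never increases.

Suppose that the first $t_0$ actions all equal $2$, an event of positive probability. By symmetry $\theta_{t_0}=(-m,2m,-m)$. The increment of $m$ is a positive continuous function of $m$, so we can choose $t_0$ with $4m\ge z+1$. Condition on this event.

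On $\mathcal T$, Lemma 3.2 gives $\mathbb E\,\delta\Lambda\ge cw_3$. Since $\delta\Lambda=-3u_1-u_3$, inequality (2) gives $\mathbb E(\delta\Lambda)^2\le C(w_1+w_3)\le Cw_3$.

Apply Lemma G.1 to the increments of $\Lambda$, multiplied by $\mathbf 1\{\theta_t\in\mathcal T\}$. With positive probability, $Y_{t_0}\le1$. On this event, induction on $T$ shows that $\theta_T\in\mathcal T$ and $\Lambda(\theta_T)\ge z+c\sum_{t_0\le t<T}w_3(t)$ for all $T\ge t_0$. By $(\ast)$, $\pi_T(2)\to1$. ∎

**Proof of Theorem 4.1(b) for exact ascent.** The MDP has a root, $n$ identical leaves, and an absorbing state with reward $0$.

- At the root, action $1$ pays $0$ and moves to a uniformly random leaf. Actions $2$ and $3$ pay $\gamma(1-2\Delta/3)$ and $\gamma/3$, and move to the absorbing state.
- At a leaf, action $1$ pays $1$ and the others pay $0$. All actions move to the absorbing state.
- The law $\rho$ gives mass $1/2$ to the root and is uniform on the other states.

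The root has occupancy $1/2$, and each leaf has occupancy at most $1/n$. At a leaf, action $1$ always has the largest logit. So the action values at the root are
$$\frac\gamma3\mathbf 1+\frac{2\gamma}3\,(q_{1,t},\,1-\Delta,\,0),\qquad q_{1,t}=\frac{3\pi_t(1|\text{leaf})-1}2\in[0,1].$$
The constant term has no effect, since $\mathsf J_\theta\mathbf 1=0$.

If $q_{1,t}$ were frozen at $0$, the root logits would be $(-m_t,2m_t,-m_t)$ with $m_t\to\infty$. Fix $t_0$ with $4m_{t_0}>z$. In the true iteration, $q_{1,t}=O(t_0/n)$ for $t\le t_0$. By continuity, the root logits lie in $\mathcal T$ at time $t_0$ when $n$ is large.

The logit of action $3$ never increases. By Lemma 3.2, the root logits stay in $\mathcal T$, and $\Lambda$ gains at least $cw_3$ at each iteration. By $(\ast)$, the root policy converges to action $2$. Its value $\gamma(1-2\Delta/3)$ is below the optimal value $\gamma$. ∎

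### E.2 Proof of Theorem 4.2(b)

Let $0<\Delta\le1/(4H+4)$. Consider a chain $s_1,\dots,s_H$, started at $s_1$, with two actions.

- At $s_h$, *stop* pays $\frac12+(H-h+1)\Delta$ and leads to states with zero reward.
- For $h<H$, *go* pays $0$ and leads to $s_{h+1}$.
- At $s_H$, *go* pays a Bernoulli reward. Its mean is $\frac12$ under $\mathbb P$ and $\frac12+(H+1)\Delta$ under $\mathbb P'$.

Under $\mathbb P$, stopping beats going by at least $\Delta$ at each $s_h$, whatever the later policy. Let $n_1(T)=T$, and let $n_{h+1}(T)$ count the plays of *go* at $s_h$ in the first $T$ episodes. Below, $c_0$ and $C_0$ depend only on $f$ and $\eta$.

*Step 1: one state.* We claim that, $\mathbb P$-almost surely,
$$n_{h+1}(T)\le\frac{C_0}\Delta\,g(n_h(T))+O(1).\tag{8}$$
We may assume that $s_h$ is visited infinitely often. Use the notation of Appendix D.1, with $\mathcal A^+=\{\text{stop}\}$. At a visit, Lemma B.2 gives
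$$\mathbb E\,\delta d\ge 2\eta Ww_1w_2\Delta\ge 2c_0\Delta\,\nu(|d|),\qquad|\delta d|\le CI_{|d|}/\ell(|d|).$$
Apply Lemma G.1 first to $\delta d$ and then to $\ell(|d|)\,\delta d$:
$$d_T\ge c_0\Delta\sum_{t<T}X_t\nu(|d_t|)-O(1),\qquad\sum_{t<T}\ell(|d_t|)(d_{t+1}-d_t)\ge c_0\Delta\sum_{t<T}\zeta_t-O(1).$$

The first inequality forces $d_T\to\infty$. Indeed, either its sum diverges, or $|d_t|\to\infty$ while $d_t$ is bounded below. The second inequality and the convexity of $\Gamma$ then give
$$\Gamma\big((d_T)_+\big)\ge c_0\Delta\sum_{t<T}\zeta_t-O(1).$$
Repeat the argument for (6) with $x=\tau^{-1}(n_h(T))$. This yields
$$\sum_{t<T}\zeta_t\le\Big(1+\frac1{c_0\Delta}\Big)g(n_h(T))+O(1).$$
Once $d_t>0$, the probability of *go* is at most $p(d_t)$ times a constant depending only on $f$. Now (9) gives (8).

*Step 2: iteration.* By Lemma B.1(d), $g(\lambda T)\sim g(T)$ for every fixed $\lambda$. Induction on $h$ therefore gives, $\mathbb P$-almost surely,
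$$n_{h+1}(T)\le\frac{2C_0}\Delta\,g^{\circ h}(T)\qquad\text{for large }T.$$
Let $k_T=\lfloor2C_0g^{\circ H}(T)/\Delta\rfloor$ and $\mathcal E=\{n_2(T)\le T/2,\ n_{H+1}(T)\le k_T\}$. Then $\mathbb P(\mathcal E)\ge1/2$ for large $T$.

*Step 3: change of measure.* Draw the Bernoulli rewards in advance. The event $\mathcal E$ depends on them only through the first $k_T$. Each has relative entropy at most $4(H+1)^2\Delta^2$ between the two models. By data processing,
$$\tfrac12\log\frac1{\mathbb P'(\mathcal E)}-\log2\le4(H+1)^2\Delta^2k_T .$$
Under $\mathbb P'$, stopping at $s_1$ loses $\Delta$. Hence
$$\mathbb E'\,\mathrm{Reg}_T\ge\frac{\Delta T}2\,\mathbb P'(\mathcal E)\ge\frac{\Delta T}8\exp\big(-16C_0(H+1)^2\Delta\,g^{\circ H}(T)\big).$$
It remains to choose $\Delta$ with $16C_0(H+1)^2\Delta\le\varepsilon$. ∎

## F Application to Specific Generators

**Proof of Corollary 4.3.** If both conditions hold, the series in Theorem 4.2(a) converges. The regret is then $O(g(T))=T^{o(1)}$, and the same theorem gives the lower bound.

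If $\xi_f>0$, pad the bandit of Theorem 4.1(b) with zero-reward layers. Its expected regret is linear by Fatou's lemma.

If $\xi_f=0$ and $g^{\circ H}(T)\le C\log T$ infinitely often, apply Theorem 4.2(b) with $\varepsilon<(1-a)/C$. ∎

**Computing $g$.** When $\xi_f=0$, Lemma B.1(d) says that $g(T)=\int_0^x\ell$ at a point $x$ with $\int_0^x1/\ell\sim\log T$. This gives the corresponding rates in Table 2. It also gives $g(T)/\log T\to\ell(\infty)^2\in(0,\infty]$.

**Proof of Corollary 4.5.** The first and last claims follow from this limit and Corollary 4.3.

For the second, we may take $\omega$ nondecreasing. Choose an unbounded concave $C^1$ function $\ell\ge1$ with $\ell(x)^2=O(\min(\omega(x),x))$. Then $\xi_f=0$ and $x=\tau^{-1}(T)\le T$. Hence
$$g(T)\le\ell(x)^2\int_0^x1/\ell=O(\omega(T)\log T).\qquad∎$$

**Proof of Corollary 4.6.** Here $\log(1/p(x))=2\log(1+x)+\frac12\log^2(1+x)$. With $b=2+\log(1+x)$, we get $\ell=(1+x)/b$ and $\ell'=b^{-1}-b^{-2}$. The latter decreases to $0$ on $b\ge2$, so $\mathbf C_f$ holds and $\xi_f=0$.

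At $x=\tau^{-1}(T)$ we have $\log x\sim\sqrt{2\log T}$. Thus $\log g(T)\sim2\log x\sim\sqrt{8\log T}$. It follows that $\log g^{\circ H}(T)\asymp(\log T)^{2^{-H}}$, which dominates $\log\log T$. Corollary 4.3 applies. ∎

**Proof of Corollary 4.7.** If the expected regret is polylogarithmic on all MDPs of horizon $2$, then so is $g$, by Corollary 4.3. But then $g(g(T))=o(\log T)$, which contradicts the same corollary. This proves the second claim.

For the first, define $\mathsf A(x)=x$ on $[0,1]$ and $\mathsf A(x)=1+\mathsf A(\log x)$ for $x>1$. This is an increasing $1$-Lipschitz bijection of $[0,\infty)$. Taking three logarithms shows that $\mathsf A(x^a)=\mathsf A(x)+o(1)$ for each $a>0$.

Fix $\beta\in(\frac1{H+1},\frac1H)$. Let $\varphi$ be positive, continuous and nondecreasing, with $\mathsf A(\varphi(x))=\mathsf A(x)-1+\beta$ for large $x$. Then $\log x\le\varphi(x)\le\sqrt x$ eventually.

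The function $\ell(x)=1+\int_0^x1/\varphi$ is concave and has tail index $0$. For large $x$ it satisfies $x/\varphi(x)\le\ell(x)\le Cx/\varphi(\sqrt x)$. Hence
$$c\,\varphi(\sqrt x)\le\int_0^x1/\ell\le1+\varphi(x)\log x\le2\varphi(x)^2,\qquad x\le\Gamma(x)\le Cx^2 .$$
Therefore $\mathsf A(\tau(x))=\mathsf A(x)+\beta+o(1)$ and $\mathsf A(\Gamma(x))=\mathsf A(x)+o(1)$. This gives
$$\mathsf A\big(g^{\circ j}(T)\big)=\mathsf A(T)-j\beta+o(1).$$
Since $H\beta<1<(H+1)\beta$, eventually $g^{\circ H}(T)\ge\log^2T$ and $g^{\circ(H+1)}(T)\le\log T$. Corollary 4.3 concludes. ∎

## G Technical Lemma

The following exponential supermartingale bound is standard.

**Lemma G.1.** *Let $(\mathcal H_t)$ be a filtration. Let $\zeta_t\ge0$ be $\mathcal H_t$-measurable and $D_t$ be $\mathcal H_{t+1}$-measurable. Suppose that, for some $a\in\mathbb R$ and $b>0$,*
$$|D_t|\le b,\qquad\mathbb E[D_t|\mathcal H_t]\ge a\zeta_t,\qquad\mathbb E[D_t^2|\mathcal H_t]\le b\zeta_t .$$
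*Fix $a'<a$ and $\kappa=\min(1,a-a')/b$. For a stopping time $\sigma$, define*
$$Y_\sigma=\sup_{T\ge\sigma}\sum_{\sigma\le t<T}(a'\zeta_t-D_t),$$
*with $Y_\sigma=0$ if $\sigma=\infty$. Then $\mathbb P(Y_\sigma>r)\le e^{-\kappa r}$ for all $r\ge0$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{-\kappa D_t}|\mathcal H_t]\le1-\kappa(a-\kappa b)\zeta_t\le e^{-\kappa a'\zeta_t}.$$
So $\exp\big(\kappa\sum_{\sigma\le t<T}(a'\zeta_t-D_t)\big)$ is a nonnegative supermartingale started at $1$. Ville's maximal inequality gives the claim. ∎

In particular, let $r_t\ge0$ be uniformly bounded and $\mathcal H_{t+1}$-measurable. Applying the lemma to $\pm r_t$ gives, almost surely,
$$\frac12\sum_{t<T}\mathbb E[r_t|\mathcal H_t]-O(1)\le\sum_{t<T}r_t\le2\sum_{t<T}\mathbb E[r_t|\mathcal H_t]+O(1).\tag{9}$$
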